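# A short unified proof of facet conditions for flow covers in lot-sizing with remanufacturing and separate setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syed Ali, Doostmohammadi, Akartunalı and van der Meer (2018) give conditions under which five families of flow cover inequalities define facets of a mixed integer relaxation of lot-sizing with remanufacturing. We treat all five families in one elementary argument, under their standing assumptions and with positive capacities. A single routing rule supplies the tight points, small changes of flow determine the continuous coefficients, and the setup coefficients never have to be solved for. Two of the five statements follow as printed. The other three contain apparent misprints and are false when read literally. For each of these, we prove that the conclusion holds exactly when one explicit further condition is met, so every true instance of the five statements is covered.

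## 1. Introduction

A firm that remanufactures can meet demand from two sources: new production and a limited stock of returned products. When each source has its own setups, planning leads to the economic lot-sizing problem with remanufacturing and separate setups (ELSRs). This problem is NP-hard (Retel Helmrich et al., 2014), which makes strong valid inequalities for its relaxations valuable.

The main theoretical result of Syed Ali et al. (2018) concerns the relaxation that keeps the setup constraints, the total returns and the total demand. It consists of their Propositions 4–8, which we call P4–P8. Each gives conditions under which one family of flow covers is facet-defining. Our aim is a single short proof of this result. We first review the related work.

### 1.1. Literature review

Flow cover inequalities and their extensions are due to Padberg et al. (1985), who proved facet theorems for sets with one flow constraint; see also Nemhauser and Wolsey (1988). Gu et al. (1999) obtained facets by lifting. Wolsey (1989) interpreted the setup coefficients as marginal values of a maximum flow, and Atamtürk et al. (2017) developed this view for paths. For ELSRs, Teunter et al. (2006) and Retel Helmrich et al. (2014) studied algorithms and formulations, and Syed Ali (2016) studied valid inequalities.

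Several of our ingredients come from this literature. The validity argument is classical, as is the method of identifying all equations satisfied by a face. The capacity condition on the extension set and the setup vectors we test come from the single-node theory. Identity (5) below is an instance of Wolsey's interpretation. We invoke no theorem from these works.

The original proofs of P4–P8 are in an online supplement. We could consult neither that supplement nor the proofs in Syed Ali (2016), so we make no line-by-line comparison. We know of no later proof.

### 1.2. Contributions and outline of the paper

The simplification has three parts: i) the five families are written as one inequality; ii) one rule gives a tight flow for each of $2n+1$ affinely independent setup vectors; and iii) flows are compared only at a fixed setup vector, so the setup coefficients drop out of every calculation. No lifting, single-node facet theorem or separate dimension result is needed. The proof also dispenses with several of the original hypotheses.

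Section 2 defines the set and the inequalities. Section 3 states the results and relates them to P4–P8. Section 4 contains the proof, Section 5 gives counterexamples to the three misprinted statements, and Section 6 concludes. Appendix A shows that the corrections are necessary and is not used in the main proof.

## 2. Problem definition and formulation

Let $A$ and $B$ be disjoint copies of the set of periods $\{1,\dots,n\}$, representing remanufacturing and manufacturing. We call the elements of $E=A\cup B$ *arcs*. Arc $j$ has flow $x_j$, setup variable $y_j$ and capacity $m_j$. It is *open* if $y_j=1$, *closed* if $y_j=0$, and *saturated* if $x_j=m_j$.

We write $z(C)=\sum_{j\in C}z_j$ and $a^+=\max\{a,0\}$, and we abbreviate $C\cup\{j\}$ and $C\setminus\{j\}$ to $C+j$ and $C-j$. With total returns $R$ and total demand $D$, the set studied by Syed Ali et al. is

$$X^s=\{(x,y)\in\mathbb R^E\times\{0,1\}^E:\ x(A)\le R,\ \ x(E)\ge D,\ \ 0\le x_j\le m_jy_j\ \ \forall j\in E\}.$$

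We assume throughout that:

- (i) $D>R>0$;
- (ii) $m(B-j)\ge D$ for every $j\in B$;
- (iii) the first-period manufacturing arc $o\in B$ has $m_o=D$;
- (iv) $m_j>0$ for every $j\in E$.

These are among their assumptions. Positivity on $A$ is implicit there, since their statement $\dim\operatorname{conv}(X^s)=4n$ requires it. Note that (ii) and (iv) give $m(B)>D$.

**Definition 1.** Choose disjoint sets $S,L\subseteq E$, and define $b$, $T$ and $u$, according to one row of the following table.

| Case | Sets | $b$ | $T$ | $u(x)$ |
|---|---|---|---|---|
| (R) returns | $S,L\subseteq A$ | $R$ | $A\setminus(S\cup L)$ | $R-x(S\cup L)$ |
| (D) demands | $S,L\subseteq B$ | $D-R$ | $B\setminus(S\cup L)$ | $x(T)$ |
| (RD) returns and demands | $S\subseteq E,\ L=\emptyset$ | $D$ | $E\setminus S$ | $x(T)$ |

The set $S$ is a *cover* if $\lambda=m(S)-b>0$. For a cover, put

$$S^+=\{j\in S:m_j>\lambda\},\qquad \bar m=\max_{j\in S}m_j,\qquad \rho=\bar m-\lambda,\qquad \bar m_t=\max\{\bar m,m_t\}.$$

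The associated *cover inequality* is

$$u(x)\ \ge\ \varphi(y):=\sum_{j\in S^+}(m_j-\lambda)(1-y_j)-\sum_{t\in L}(\bar m_t-\lambda)y_t. \tag{1}$$

A point of $X^s$ is *tight* if it satisfies (1) with equality.

In the numbering of Syed Ali et al., case (R) is inequality (18), which reduces to (17) when $L=\emptyset$. Case (D) is (20), which reduces to (19) when $L=\emptyset$. Case (RD) is (21), with $S^r=S\cap A$ and $S^m=S\cap B$.

## 3. Polyhedral analysis for ELSRs

In Propositions 1–3, $S$ is a cover with $\rho>0$, that is, with $S^+\ne\emptyset$.

**Proposition 1.** *Inequality (1) is valid for $X^s$.*

The main result is the following.

**Proposition 2.** *Suppose that $\rho>0$ and that $\rho<m_t\le\bar m$ for every $t\in L$. Then (1) defines a facet of $\operatorname{conv}(X^s)$:*

- *in case (R), if $|S|\ge2$;*
- *in case (D), if $m(T)>\rho$ and $m(A-j)\ge R$ for every $j\in A$;*
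- *in case (RD), if $S^+\cap A\neq\emptyset$ and at least one of the following holds:*

$$m(S\cap A)\le R; \tag{2a}$$

$$S\cap B\ne\emptyset\quad\text{and}\quad m((S\cap B)-j)\ge D-R\ \ \text{for every } j\in S\cap B. \tag{2b}$$

Neither the bound $m_t\le\bar m$ nor the alternative (2a)–(2b) can be relaxed.

**Proposition 3.** *Inequality (1) does not define a facet of $\operatorname{conv}(X^s)$:*

- *in cases (R) and (D), if $m_t>\bar m$ for some $t\in L$;*
- *in case (RD), if $S^+\cap A\ne\emptyset$ and both (2a) and (2b) fail.*

We now compare these conditions with the hypotheses of P4–P8, as printed in the version available to us.

| Statement | Case | Printed hypotheses |
|---|---|---|
| P4 | (R), $L=\emptyset$ | $\lvert S^+\rvert\ge2$ |
| P5 | (R) | $\lvert S^+\rvert\ge2$; $\ \rho<m_t\le\bar m_t$ on $L$ |
| P6 | (D), $L=\emptyset$ | $m(T)>\rho>0$; $\ m(A)>R+\max_{j\in A}m_j$ |
| P7 | (D) | the inequalities of P6; $\ \rho<m_t\le\bar m_t$ on $L$ |
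| P8 | (RD) | $S^+\cap A\ne\emptyset$; $\ m(A\setminus S)<R$; further conditions below |

In P7 we read $\rho>0$ as a hypothesis even when $L$ is empty. P8 also requires that $|S^+|\ge2$, that $T$ meet both $A$ and $B$, that $S^r$ and $S^m$ share no period, and that $m_i-\lambda\le\min_{j\in T}m_j$ for some $i\in S^+\cap A$. Proposition 2 needs none of these four conditions.

Comparing the table with Propositions 2 and 3 gives the following.

**Corollary 1.** *P4 and P6 hold as printed. Under their printed hypotheses, the conclusions of P5 and P7 hold if and only if $m_t\le\bar m$ for all $t\in L$. Under its printed hypotheses, the conclusion of P8 holds if and only if (2a) or (2b) holds.*

The printed bound $m_t\le\bar m_t$ is vacuous, and presumably stands for $m_t\le\bar m$. Similarly, $m(A\setminus S)<R$ presumably stands for $m(S\cap A)<R$. With these readings, all five statements are special cases of Proposition 2.

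## 4. Proofs

### 4.1. Proof of Proposition 1

In each case, every point of $X^s$ satisfies $u(x)\ge0$ and $u(x)\ge b-x(S\cup L)$. In case (D), the latter follows from $x(B)\ge D-x(A)\ge D-R$.

Let $K$ be the set of closed arcs of $S^+$, and $M$ the set of open arcs of $L$. If $|K|\le|M|$, then $\varphi(y)\le(|K|-|M|)\rho\le0\le u(x)$. Otherwise,

$$u(x)\ \ge\ b-x(S\cup L)\ \ge\ b-m(S\setminus K)-m(M)\ =\ m(K)-m(M)-\lambda\ \ge\ \varphi(y), \tag{3}$$

where the last step uses $\bar m_t\ge m_t$ and $|K|-|M|\ge1$. ∎

### 4.2. Proof of Proposition 2

Fix $k\in S^+$, with $m_k=\bar m$ in cases (R) and (D), and with $k\in A$ in case (RD). We first note that

$$m(S\cap B)>D-R\ \ \text{in case (RD)},\qquad m(T\cap B)>\rho\ \ \text{in cases (D) and (RD)}. \tag{4}$$

The first inequality follows from (2a) and $m(S)>D$, or from (2b). The second is a hypothesis in case (D). In case (RD), $S$ meets both $A$ and $B$, so $\rho=D-(m(S)-\bar m)<D=m_o$. Moreover $o\in T$, since $o\in S$ would give $\lambda=m(S-o)\ge m_k$.

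**Step 1: the setup vectors.** Consider the following $2n+1$ vectors $y$, where $C$ denotes the set of open arcs of $S\cup L$.

| Vector | Closed arcs | $C$ | $b-m(C)$ | $\varphi(y)$ |
|---|---|---|---|---|
| base | $L$ | $S$ | $-\lambda$ | $0$ |
| deletion of $j\notin S\cup L$ | $L+j$ | $S$ | $-\lambda$ | $0$ |
| deletion of $j\in S$ | $L+j$ | $S-j$ | $m_j-\lambda$ | $(m_j-\lambda)^+$ |
| exchange with $t\in L$ | $L+k-t$ | $S-k+t$ | $\rho-m_t<0$ | $\rho-\rho=0$ |

Their differences from the base vector are $-e_j$ for $j\notin L$ and $e_t-e_k$ for $t\in L$. Hence they are affinely independent and affinely span $\mathbb R^E$. In every row,

$$\varphi(y)=(b-m(C))^+\le\rho. \tag{5}$$

**Step 2: a tight flow for each vector.** To *spread* an amount over a set of arcs means to divide it in proportion to their capacities. Put $W=E\setminus T$. For each $y$ above, define $x$ as follows, with all other flows zero:

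- saturate the open arcs of $W\cap B$;
- spread over the open arcs of $W\cap A$ the smaller of $R$ and their total capacity;
- in cases (D) and (RD), spread $\varphi(y)$ over $T\cap B$.

The last instruction respects the bounds, by (4), (5) and the fact that all of $T$ is open when $\varphi(y)>0$. Clearly $x(A)\le R$. We also have $u(x)=\varphi(y)$. This holds by construction in cases (D) and (RD), and in case (R) because $u(x)=R-\min\{R,m(C)\}$.

It remains to check the demand. At most one arc outside $L$ is closed. In case (R), assumption (ii) therefore gives $x(B)\ge D$. In case (D), the hypothesis on $A$ gives $x(W)=R+m(C)$. In case (RD) with $m(C\cap A)\le R$, we have $x(W)=m(C)$. In these last two situations, (5) yields

$$x(E)=D+(m(C)-b)^+.$$

In case (RD) with $m(C\cap A)>R$, condition (2b) must hold, so $x(E)\ge R+m(C\cap B)\ge D$. By (4), the last inequality is strict when $C=S$.

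Thus all $2n+1$ points are feasible and tight. In cases (D) and (RD), the base and exchange points also satisfy $x(E)>D$.

**Step 3: the equations of the face.** Let $h(x,y)$ be an affine function that vanishes at every tight point, and let $\alpha_j$ be its coefficient on $x_j$. If a change $\Delta$ of the flow at a tight point preserves feasibility and $u$, with $y$ fixed, then $\alpha\cdot\Delta=0$. All changes below are taken sufficiently small.

*Case (R).* At the base and exchange points, $m(C)>R$, so $0<x_j<m_j$ on $C$. Flow can be moved between any two arcs of $C$, so $\alpha$ is constant on $S$ and on each $S-k+t$. These sets share $S-k\ne\emptyset$, so $\alpha$ is constant on $S\cup L$.

At the deletion of $k$, we have $x(A)=R-\rho<R$ and $x(B)=m(B)>D$. Any one flow in $T$ can be raised, and any one flow in $B$ can be lowered. Hence $\alpha=0$ outside $S\cup L$.

*Cases (D) and (RD).* Every arc of $W$ has positive flow at the base point or at an exchange point. There $x(E)>D$, so that flow can be lowered. Hence $\alpha=0$ on $W$.

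At the deletion of $k$, we have $0<\varphi(y)<m(T\cap B)$. All arcs of $T$ are open and unsaturated, and those of $T\cap B$ have positive flow. Flow can therefore be moved from a fixed arc of $T\cap B$ to any other arc of $T$. The receiving arc can lie in $A$ only in case (RD), and then (4) shows that there is room:

$$x(A)\le m(S\cap A)-m_k<R+\lambda-m_k<R.$$

Hence $\alpha$ is constant on $T$.

In every case, $\alpha$ is a multiple, say by $\mu$, of the coefficient vector of $u$. Then $h-\mu(u-\varphi)$ is an affine function of $y$ alone. It vanishes at the vectors of Step 1, so it is identically zero. The tight points therefore affinely span the hyperplane $u=\varphi$.

Finally, open every arc, saturate $B$ and send nothing through $A$. This point of $X^s$ has $u>0\ge\varphi$. So the face is proper and has dimension $4n-1$, and it is a facet. ∎

## 5. Numerical examples

One instance refutes the literal readings of P5, P7 and P8. We use the original notation, with superscripts $r$ and $m$ for arcs of $A$ and $B$.

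Take $n=5$, demands $(1,1,1,1,6)$ and returns $(2,0,1,0,0)$. As in Syed Ali et al., let $m_t^m$ be the demand from period $t$ onwards, and let $m_t^r$ be the smaller of $m_t^m$ and the returns up to period $t$. Then

$$D=10,\qquad R=3,\qquad m^m=(10,9,8,7,6),\qquad m^r=(2,2,3,3,3).$$

All their standing assumptions hold, and each choice below meets the printed hypotheses.

**P5.** Take $S^r=\{1,2\}$ and $L^r=\{3\}$, so $\lambda=\rho=1$. The inequality is

$$x_1^r+x_2^r+x_3^r\le1+y_1^r+y_2^r+2y_3^r.$$

Equality with $y_3^r=1$ forces $y_1^r=y_2^r=0$ and $x_3^r=3$. Every tight point thus satisfies the further equation $x_3^r=3y_3^r$.

**P7.** Take $S^m=\{4,5\}$ and $L^m=\{3\}$, so $\lambda=6$ and $\rho=1$. The inequality is

$$x_1^m+x_2^m+2y_3^m\ge1-y_4^m.$$

Every tight point satisfies the further equation $y_3^m=0$.

**P8.** Take $S^r=\{2,3,4,5\}$ and $S^m=\emptyset$, so $\lambda=1$. The inequality is

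$$x_1^r+\sum_{t=1}^5x_t^m\ \ge\ (1-y_2^r)+2\sum_{t=3}^5(1-y_t^r).$$

The left side is at least $D-R=7$. The right side reaches $7$ only when all of $S^r$ is closed, and then the left side is at least $10$. No point is tight.

## 6. Conclusions and future research

Once three apparent misprints are corrected, the five facet statements of Syed Ali et al. follow from one construction. At $2n+1$ affinely independent setup vectors, the right side of the cover inequality equals the capacity shortfall, and the corresponding flows have enough freedom to determine the face. It would be interesting to know whether the same approach works when several items share remanufacturing capacity, an extension those authors propose.

## Appendix A. Proof of Proposition 3

The polytope $\operatorname{conv}(X^s)$ is full-dimensional. Indeed, with all arcs open, $B$ saturated and no flow on $A$, each flow can be perturbed on its own. By (ii), any single arc can also be closed. It therefore suffices to find a nontrivial equation that holds at all tight points and is not proportional to $u=\varphi$. We use $K$ and $M$ as in Section 4.1.

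*Cases (R) and (D).* Let $t\in L$ have $m_t>\bar m$, and consider a tight point with $y_t=1$. If $|K|\le|M|$, then $\varphi(y)<0\le u(x)$, which is impossible. So equality holds throughout (3), which forces $x_t=m_t$. All tight points thus satisfy $x_t=m_ty_t$. Unlike $u=\varphi$, this equation involves no setup variable of $S^+$.

*Case (RD).* Since (2a) fails, $m(S\cap A)>R$. A tight point is of one of two kinds.

- If $K\ne\emptyset$, equality in (3) forces $|K|=1$ and saturates $S\setminus K$. As $x(A)\le R$, the arc of $K$ lies in $A$, so every arc of $S\cap B$ is open.
- If $K=\emptyset$, then $x(T)=0$, so $x(S\cap B)\ge D-R>0$.

If $S\cap B=\emptyset$, only the first kind occurs, and all tight points satisfy $\sum_{j\in S^+}(1-y_j)=1$. Otherwise, since (2b) fails, some $j\in S\cap B$ has $m((S\cap B)-j)<D-R$, and points of both kinds satisfy $y_j=1$.

Either equation involves only $y$. In contrast, $u=\varphi$ involves $x_o$, because $S^+\cap A\ne\emptyset$ implies $o\in T$, as shown after (4). ∎
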